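# Least-Squares Crowdsourcing Needs √W Common Tasks per Interacting Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much overlap between workers makes the weighted rank-one skill estimator of Ma, Olshevsky, Saligrama and Szepesvári tractable. Labels are drawn from the single-coin model, the $W$ skills are positive and bounded away from $0$ and $1$, and every interacting pair of workers shares at least $n$ tasks. Up to logarithmic factors, the threshold is $n=\sqrt W$. Below it, we construct assignments on which the loss has, with high probability, $2^{\Omega(W/n^2)}$ spurious local minima with positive coordinates. For $n=\lceil W^\gamma\rceil$ with $0<\gamma<1/2$, minimizing the loss on these random labels is impossible in polynomial time unless $\mathrm{NP}=\mathrm{RP}$, and takes time $\exp(W^{1-2\gamma-o(1)})$ under the randomized exponential time hypothesis. This holds although every observed correlation is within $o(1)$ of its true rank-one value. We match the lower bound with an algorithm that works on every assignment with a connected, non-bipartite interaction graph. Once $n$ exceeds a constant multiple of $\sqrt W\log^2W$, the loss has a single positive stationary point and can be minimized in polynomial time.

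## 1 Introduction

Combining crowdsourced labels well requires knowing how reliable each worker is. Often this must be learned from an irregular assignment in which most pairs of workers never meet. Ma, Olshevsky, Saligrama and Szepesvári [12] handle such assignments by fitting a rank-one matrix to the observed worker correlations with weighted least squares.

Weighted rank-one approximation is NP-hard in general [7]. The authors of [12] suggest that crowdsourcing data escape this hardness, and the journal version [13] gives the reason. The correlations approach a rank-one matrix as tasks accumulate. With exact correlations and positive skills, gradient descent succeeds on every connected, non-bipartite interaction graph.

Our goal is to find how far this reasoning extends to finitely many tasks. Suppose there are $W$ workers, and any two who interact share at least $n$ tasks. Once $n\gg\log W$, all observed correlations are within $o(1)$ of their means, and one might expect this to be enough. We show that the actual requirement is $n\approx\sqrt W$.

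For the lower bound we choose only the assignment and the skills. The labels are honest samples from the model, so a hard problem cannot be written into them. We use the bias of least squares instead. Fitting the skills of workers who have just two partners distorts the fitted ratio of the partners' skills by order $1/n$. We make this distortion accumulate over order $n$ stages, each reinforced by order $n$ workers. Thus $O(n^2)$ workers can imitate one correlation that is wrong by a constant factor, and $W$ workers can encode a Max-Cut instance with order $W/n^2$ edges.

We then show that no assignment is substantially worse. At every positive stationary point, all but $(W/n^2)\operatorname{polylog}W$ terms of the loss lie in their region of convexity in logarithmic coordinates. This requires no spectral gap and no bound on degrees or on the number of workers per task. For $n=\lceil W^\gamma\rceil$ with $\gamma<1/2$, the complexity of the estimator is therefore $\exp(W^{1-2\gamma\pm o(1)})$ under the randomized exponential time hypothesis. For $\gamma>1/2$ it is polynomial.

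The lower bounds concern the least-squares estimator, and not skill estimation by other means. On our hard instances a simple estimator recovers all skills, whereas the least-squares minimizer is inconsistent.

**Notation and conventions:** We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. Scalar functions and products act on vectors coordinatewise. The relation $a\lesssim b$ means $a=O(b)$. Implied constants depend only on the skill bound $\sigma$ introduced below, and we have not optimized them. The longer proofs are in the appendix.

## 2 Problem Setup

We use the single-coin model [5] as formulated in [12]. An instance consists of skills $s\in[-1,1]^W$, an assignment $A\subset[W]\times[T]$, and true labels $g\in\{\pm1\}^T$. For $(i,t)\in A$ we observe $Y_{i,t}=g_tZ_{i,t}$, where the $Z_{i,t}$ are independent signs with mean $s_i$. All probabilities refer to these signs and to the coins of an algorithm.

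The team of task $t$ is $A_t=\{i:(i,t)\in A\}$. For an unordered pair $e=ij$ of distinct workers, let $N_e$ count the teams containing both. The interaction graph $G=([W],E)$ has the pairs with $N_e>0$ as its edges. For $e=ij\in E$, set
$$C_e=s_is_j,\qquad \tilde C_e=\frac1{N_e}\sum_{t:\,e\subset A_t}Y_{i,t}Y_{j,t}.$$
Then $\mathbb E\tilde C_e=C_e$. We always assume the identifiability condition of [12], that $G$ is connected and has an odd cycle. We write $n=\min_{e\in E}N_e$ and $\tilde C_{\min}=\min_{e\in E}\tilde C_e$.

Our lower bounds use a narrow class of instances. Call an instance *$n$-uniform* if every task has two workers, every edge has $N_e=n$, and every skill belongs to $\{1/16,1/8,1/4\}$.

## 3 Weighted Least Squares Estimation

The estimator of [12] minimizes
$$L(x)=\sum_{ij\in E}N_{ij}(\tilde C_{ij}-x_ix_j)^2\qquad\text{over }x\in[-1,1]^W.$$
Let $L^*$ be the minimum. A local minimizer is *spurious* if its loss exceeds $L^*$. A *positive stationary point* is an $x\in(0,1]^W$ with $\partial_iL(x)=0$ when $x_i<1$ and $\partial_iL(x)\le0$ when $x_i=1$.

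**Lemma 1.** *Suppose $\tilde C_{\min}>0$. Then $L(|x|)\le L(x)$. Every nonzero local minimizer in $[0,1]^W$ is a positive stationary point, and $L^*$ is attained at such a point. Every positive stationary point lies in $[\tilde C_{\min},1]^W$.*

*Proof.* The first claim holds term by term. If $x\ge0$ is nonzero and has a zero coordinate, then some $i$ with $x_i=0$ has a neighbor with positive value, so $\partial_iL(x)<0$. The origin is not a minimizer, since small positive vectors have lower loss. Finally, stationarity says that $x_i=\min\{1,m_i(x)\}$, where
$$m_i(x)=\frac{\sum_jN_{ij}\tilde C_{ij}x_j}{\sum_jN_{ij}x_j^2}\ge\tilde C_{\min}\qquad\text{for }x\in(0,1]^W. \tag{1}$$
∎

**Remark:** On an $n$-uniform instance, replacing the weight $N_e$ by any positive function of $N_e$ only rescales $L$. Our lower bounds therefore also cover the other weightings considered in [4, 12].

### 3.1 Accumulating the Bias

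A *link* from worker $i$ to worker $j$ consists of $k$ new workers, called helpers, each of skill $\sigma=1/16$. Each helper $h$ shares $n$ two-person tasks with $i$ and $n$ others with $j$, and does nothing else. We call $i$ and $j$ hubs. Put
$$M=\frac1k\sum_h\begin{pmatrix}\tilde C_{hi}\\ \tilde C_{hj}\end{pmatrix}\begin{pmatrix}\tilde C_{hi}\\ \tilde C_{hj}\end{pmatrix}^{\!\top},\qquad \hat\tau=\operatorname{arsinh}\frac{M_{22}-M_{11}}{2M_{12}}.$$

**Lemma 2.** *Let $M_{12}>0$, $x_i,x_j>0$ and $\tau=\log(x_j/x_i)$. The loss on the edges of the link, minimized over real helper values, is*
$$nk\Big(\tfrac12\operatorname{tr}M-M_{12}\cosh\hat\tau\Big)+nkM_{12}\,\frac{\cosh(\tau-\hat\tau)-1}{\cosh\tau}. \tag{2}$$
*The optimal $x_h$ is a convex combination of $\tilde C_{hi}/x_i$ and $\tilde C_{hj}/x_j$.*

*Proof.* The optimum is $x_h=(\tilde C_{hi}x_i+\tilde C_{hj}x_j)/(x_i^2+x_j^2)$. The resulting loss is $nk(\operatorname{tr}M-p^\top Mp)$, where $p=(\mathrm e^{-\tau/2},\mathrm e^{\tau/2})/\sqrt{2\cosh\tau}$. We have
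$$p^\top Mp=\tfrac12\operatorname{tr}M+M_{12}\frac{1+\sinh\hat\tau\sinh\tau}{\cosh\tau}.$$
The subtraction formula for $\cosh$ gives (2). ∎

A link thus pulls the log-ratio of its hubs toward $\hat\tau$. The true log-ratio is $\tau^*=\log(s_j/s_i)$. We have $\mathbb EM_{12}=\sigma^2s_is_j$ and $\mathbb EM_{11}=\frac1n+(1-\frac1n)\sigma^2s_i^2$, and similarly for $M_{22}$. Replacing $M$ by its mean therefore turns $\hat\tau$ into
$$\bar\tau=\operatorname{arsinh}\big((1-\tfrac1n)\sinh\tau^*\big)=\tau^*-\frac{\tanh\tau^*}{n}+O(n^{-2}). \tag{3}$$

This bias does not decrease with $k$. Nor must it cancel when the skills return to their starting value. Along three consecutive links with hub skills $\sigma,4\sigma,2\sigma,\sigma$, the values $\tau^*$ sum to zero, while the values $\bar\tau$ sum to
$$\frac1n\Big(-\frac{15}{17}+\frac35+\frac35\Big)+O(n^{-2})=\frac{27}{85n}+O(n^{-2}). \tag{4}$$
A *chain of gain $3$* repeats this pattern $\lceil\frac{85}{27}n\log3\rceil$ times in series. A *chain of gain $1$* is one link between two hubs of skill $\sigma$.

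Let $a,b$ be workers of skill $\sigma$, possibly equal, and let $\lambda\in\{1,3\}$. The *gadget* $\pi=(a,b,\lambda)$ consists of a chain of gain $\lambda$ from $a$ to a new worker $a'$, and $n$ two-person tasks shared by $a'$ and $b$. All its workers other than $a,b$ are private to it.

Let $L_\pi$ be the loss on the edges of the gadget, and let $\ell_\pi$ be the sum over its links of the first term in (2). For $u_a,u_b\in[0,16]$, with $u_a=u_b$ if $a=b$, define the continuous function
$$\psi_\pi(u_a,u_b)=\frac{\min L_\pi-\ell_\pi}{n\sigma^4}.$$
Here $x_a=\sigma u_a$ and $x_b=\sigma u_b$ are fixed, and the minimum is over private values in $[0,1]$.

**Lemma 3.** *For every $\varepsilon_2>0$ there is an integer $K_1$ such that the following holds in any $n$-uniform instance with $n\ge K_1\log W$ whose gadgets use $k=K_1n$. With probability at least $1-1/W$, every edge has $C_e/2\le\tilde C_e\le2C_e$, and every gadget satisfies*
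$$\psi_\pi(u_a,u_b)\ge(\lambda u_au_b-1)^2-\varepsilon_2\quad\text{for }u_a,u_b\in[0,16],$$
$$\psi_\pi(u_a,u_b)\le(\lambda u_au_b-1)^2+\varepsilon_2\quad\text{for }u_a,u_b\in[1/3,1].$$

The truth is $u_a=u_b=1$. A gadget of gain $3$ therefore acts like an observed correlation that is three times too small.

### 3.2 Minimization by Convex Majorants

Write $y_e=\log x_i+\log x_j$ for $e=ij$. The function $y\mapsto(\tilde C_e-\mathrm e^y)^2$ has second derivative $4\mathrm e^{2y}-2\tilde C_e\mathrm e^y$. This is always at least $-1/4$, and it is positive when $\mathrm e^y>\tilde C_e/2$. Call $e$ *bad at $x$* if $x_ix_j<\frac23\tilde C_e$. The following scheme guesses the bad edges of a minimizer.

> **Algorithm 1.** Input: $N$, $\tilde C$ with $\tilde C_{\min}>0$, a budget $\bar m$, and an accuracy $\varepsilon$.
>
> 1. Fix a grid of mesh $\sqrt{\varepsilon/(2\sum_eN_e)}$ on $[2\log\tilde C_{\min},0]$.
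> 2. For each $R\subset E$ with $|R|\le\bar m$, and each choice of grid points $(a_e)_{e\in R}$, minimize
> $$L(x)+\sum_{e\in R}N_e(y_e-a_e)^2+\sum_{e\notin R}N_e\big(\log(\tfrac23\tilde C_e)-y_e\big)_+^2 \tag{5}$$
> over $\log x\in[\log\tilde C_{\min},0]^W$, to accuracy $\varepsilon/2$.
> 3. Return the point with the smallest $L$ among those found.

By the derivative bounds above, (5) is convex in $\log x$.

## 4 Theoretical Results

We first give the lower bounds and then show that they are tight.

### 4.1 Spurious Minima and Hardness

**Theorem 1 (Spurious minima).** *There is a constant $K_0$ with the following property. Whenever $K_0\log W\le n\le\sqrt{W/K_0}$, there is an $n$-uniform instance with $W$ workers for which, with probability at least $1-1/W$:*

*(i) $L$ has at least $2^{\lfloor W/(K_0n^2)\rfloor}$ spurious local minimizers in $(0,1]^W$;*

*(ii) every global minimizer $x$ satisfies $\||x|-s\|_\infty\ge1/48$.*

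*On the same assignment, a polynomial-time estimator achieves $\|\hat s-s\|_\infty=O(\sqrt{(\log W)/n})$ with probability at least $1-1/W$, for each $s\in[1/16,1]^W$.*

The randomized exponential time hypothesis (ETH), together with the sparsification lemma [11], rules out bounded-error algorithms that decide 3-SAT with $\nu$ clauses in time $2^{o(\nu)}$.

**Theorem 2 (Hardness on model data).** *There is a constant $c>0$ such that the following holds for each $\gamma\in(0,1/2)$. Suppose that, on every $n$-uniform instance with $n=\lceil W^\gamma\rceil$, a randomized algorithm returns $x\in[-1,1]^W$ with*
$$L(x)\le L^*+cW/n$$
*with probability at least $2/3$. The algorithm may be given $s$ and $g$ in addition to the data.*

*(i) If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$.*

*(ii) If it runs in time $\exp(O(W^{\gamma'}))$ for some $0<\gamma'<1-2\gamma$, then randomized ETH is false.*

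Both theorems rest on the next lemma. For a multigraph $\Gamma$ with vertex set $V$ and for $\chi\in\{+,-\}^V$, let $\operatorname{cut}(\chi)$ count the edges whose ends have different signs.

**Lemma 4.** *For every $\varepsilon\in(0,1/4]$ there is a constant $K_0$ such that the following holds. Let $\Gamma$ be a connected loopless multigraph with $m\ge1$ edges, and let $W\ge K_0mn^2$ and $n\ge K_0\log W$. In time polynomial in $W$, one can construct an $n$-uniform instance with $W$ workers and a polynomial-time map $x\mapsto\chi(x)\in\{+,-\}^V$. With probability at least $1-1/W$:*

*(a) every $x\in[-1,1]^W$ satisfies*
$$\operatorname{maxcut}(\Gamma)-\operatorname{cut}(\chi(x))\le\varepsilon m+2^{22}\,\frac{L(x)-L^*}{n};$$

*(b) every element of $\{+,-\}^V$ equals $\chi(x)$ for some local minimizer $x\in(0,1]^W$;*

*(c) every global minimizer satisfies $\||x|-s\|_\infty\ge1/48$.*

The proof combines gadgets into a double well for each vertex of $\Gamma$, and couples the wells along its edges.

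### 4.2 Tightness and Convergence of Gradient Descent

By projected gradient descent (PGD) we mean the iteration of [12] with projection onto the full box. On positive vectors and with a small step $\eta$, it reads
$$x_i\leftarrow\min\Big\{1,\ x_i+\eta\sum_jN_{ij}(\tilde C_{ij}-x_ix_j)x_j\Big\}.$$

**Theorem 3 (Matching upper bound).** *For every $\sigma\in(0,1/2)$ there is a constant $K$ with the following property. Consider any assignment with a connected, non-bipartite interaction graph and $n\ge K\log^5W$, and any $s\in[\sigma,1-\sigma]^W$. Put*
$$\bar m=\Big\lfloor\frac{KW\log^4W}{n^2}\Big\rfloor.$$
*With probability at least $1-1/W$:*

*(i) for every $\varepsilon\in(0,1)$, Algorithm 1 returns $x$ with $L(x)\le L^*+\varepsilon$ in time $(WT/\varepsilon)^{O(\bar m+1)}$;*

*(ii) if also $n>\sqrt{KW}\log^2W$, then $L$ has exactly one positive stationary point. It is a global minimizer, and PGD with a sufficiently small step converges to it from every point of $(0,1]^W$.*

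On the instances of Theorem 2, the time in (i) at fixed accuracy is $\exp(O(W^{1-2\gamma}\log^5W))$, so the exponent $1-2\gamma$ is sharp. Likewise, the upper limit on $n$ in Theorem 1 is optimal up to a factor $O(\log^2W)$. The main step is the following bound.

**Lemma 5.** *Under the assumptions of Theorem 3, with probability at least $1-1/W$, we have $\tilde C_{\min}\ge\sigma^2/2$ and at most $\bar m$ edges are bad at each positive stationary point.*

To see where $W/n^2$ comes from, suppose all tasks have two workers. The linearized estimator has $W$ parameters, so its total weighted squared error on the edges is of order $W$. The nonlinear remainder is smaller by a factor of about $n$, and each bad edge uses up order $n$ of it.

The proof must also handle two difficulties. The linearized estimator may leave the box, so we penalize it on a sparse set of workers. Large teams make the noise strongly dependent, so we use the fact that their members form a clique in $G$.

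**Remark:** Theorem 3 extends to signed skills with $|s_i|\in[\sigma,1-\sigma]$, with (ii) read in the orthant of $s$. Flipping the labels of the negative workers gives the positive case. On the event of Lemma 5, the signs of the original $\tilde C_e$ determine these flips up to a global sign.

## 5 Related Work

The loss, the interaction graph and the use of its signless Laplacian come from [12, 13]. Their noise guarantees are expressed through the spectrum of that Laplacian, whose smallest eigenvalue is of order $n/W^2$ on an odd cycle. Theorem 3 has no spectral condition, and it applies even when the skills cannot be estimated accurately. Other estimators for rank-one data use triangles [1], least squares after taking logarithms [10], or network flows [3]. Our hardness result does not apply to them.

The closest hardness result is due to Gillis and Glineur [7]. They prove that rank-one approximation with weights or missing entries is NP-hard, using adversarial matrices whose zero entries encode a biclique problem. In Theorem 2 the matrix is sampled from a well-specified model, and its observed entries are within a factor $1+o(1)$ of a known positive rank-one matrix. Hardness with a worst-case design and random noise has a precedent in sparse regression [18].

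Yalçın, Zhang, Lavaei and Sojoudi [16] obtain exponentially many spurious minima in noiseless rank-one completion. Their minima arise from wrong sign patterns when the truth has nearly vanishing coordinates. Ours have all signs correct and are created by sampling noise.

Bias caused by many incidental parameters goes back to Neyman and Scott [14]. Lemma 2 is a total least squares calculation [8], and (3) is an instance of the bias of principal components under unequal variances [17]. What is new is the use of this bias to carry a reduction, and the resulting tight tradeoff.

Comparison with a linearized estimator through effective resistances appears in work on the convex Bradley–Terry likelihood by Chen [2] and by Han, Luo and Xu [9]. The latter also bound voltages by truncation, as we do in Step 3 of Appendix C. Steps 4 and 5 there adapt the classical truncation and Caccioppoli arguments of elliptic regularity theory.

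## 6 Conclusions

Near-rank-one correlations do not by themselves make least-squares skill estimation tractable. Over arbitrary assignments, about $\sqrt W$ common tasks per interacting pair are necessary and sufficient to exclude spurious positive minima. For $n=\lceil W^\gamma\rceil$ below that level, the optimal running time is $\exp(W^{1-2\gamma\pm o(1)})$ under randomized ETH. We have not determined whether the factor $\log^2W$ in Theorem 3 is needed.

## Appendix A: Proof of Theorem 1

We prove Lemmas 3 and 4 and then deduce the theorem. Throughout, $\sigma=1/16$ and $\zeta=\sqrt{(\log W)/n}$.

### Proof of Lemma 3

We have $\zeta\le K_1^{-1/2}$. The implied constants below do not depend on $K_1$.

**1. Concentration.** The product of the two labels of a task is a sign, and these signs are independent across tasks. Hoeffding's inequality gives $|\tilde C_e-C_e|\lesssim\zeta$ on each edge. For large $K_1$, this implies $C_e/2\le\tilde C_e\le2C_e$.

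The matrix $M$ of a link depends on $2nk$ signs. Changing one sign moves each entry by at most $4/(nk)$. By McDiarmid's inequality, the entries of $M-\mathbb EM$ are $O(\sqrt{(\log W)/(nk)})$.

Since $\mathbb EM_{12}\ge\sigma^4$, the map $M\mapsto\hat\tau$ has bounded first and second derivatives near $\mathbb EM$. Hence $M_{12}\ge\sigma^4/2$, $|\hat\tau|\lesssim1$, and
$$\hat\tau=\bar\tau+\Lambda(M-\mathbb EM)+O\Big(\frac{\log W}{nk}\Big),$$
where $\Lambda$ is a deterministic linear functional with bounded coefficients, depending on the link.

Sum this over an initial segment of a chain, which has $O(n)$ links. The sum of the linear terms is centered and depends on $O(n^2k)$ signs, each with influence $O(1/(nk))$. McDiarmid's inequality bounds it by $O(\sqrt{(\log W)/k})$. The remainders total $O((\log W)/k)$. As $k\ge n$,
$$\sum_{\text{segment}}(\hat\tau-\bar\tau)=O(\zeta). \tag{6}$$
There are at most $W^2$ edges, $W$ links and $W$ initial segments. With suitable implied constants, all these bounds hold together with probability at least $1-1/W$.

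Combining (3), (4) and (6), a chain of gain $\lambda$ satisfies
$$\sum_{\text{chain}}\hat\tau=\log\lambda+O(\zeta),\qquad -O(\zeta)\le\sum_{\text{segment}}(\hat\tau-\tau^*)\le\log3+O(\zeta). \tag{7}$$

**2. Lower bound.** By continuity it suffices to consider values in $(0,1]$. Let $\Delta=\min\{1,|\sum_{\text{chain}}(\tau-\hat\tau)|\}$.

Since $\cosh\tau\le\mathrm e^{|\hat\tau|}\cosh(\tau-\hat\tau)$, the second term of (2) is at least a constant times $nk\min\{1,|\tau-\hat\tau|\}^2$. Also $\Delta\le\sum_{\text{chain}}\min\{1,|\tau-\hat\tau|\}$. By Cauchy–Schwarz over the $O(n)$ links, the loss of the chain is at least $\ell_\pi+c_1k\sigma^4\Delta^2$ for a constant $c_1>0$.

Put $u_{a'}=x_{a'}/\sigma$. Then $|u_{a'}-\lambda u_a|\lesssim\Delta+\zeta$. For $\Delta<1$ this follows from (7), and for $\Delta=1$ it holds because both numbers lie in $[0,48]$. The edge $a'b$ contributes $n\sigma^4(u_{a'}u_b-1+O(\zeta))^2$. Therefore
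$$\frac{L_\pi-\ell_\pi}{n\sigma^4}\ge(\lambda u_au_b-1)^2-O(\Delta+\zeta)+c_1K_1\Delta^2\ge(\lambda u_au_b-1)^2-O(K_1^{-1}+\zeta).$$

**3. Upper bound.** Let $u_a,u_b\in[1/3,1]$. Choose the hub values so that $\tau=\hat\tau$ on every link. For large $K_1$, (7) shows that each hub $i$ has $s_i/4\le x_i\le4s_i\le1$. By Lemma 2, the optimal helper values then lie in $(0,8\sigma]\subset[0,1]$.

This choice is feasible, the chain has loss exactly $\ell_\pi$, and $u_{a'}=\lambda u_a+O(\zeta)$. Thus $\psi_\pi\le(\lambda u_au_b-1)^2+O(\zeta)$. Taking $K_1$ large makes both errors at most $\varepsilon_2$. ∎

### Proof of Lemma 4

**1. A double well.** For $\mathbf u=(p,q)$ and $\mathbf u'=(p',q')$ in $[0,16]^2$, define
$$U(\mathbf u)=(p^2-1)^2+(q^2-1)^2+(3pq-1)^2-\tfrac57=(p^2+q^2-1)^2+7\big(pq-\tfrac37\big)^2,$$
$$J(\mathbf u,\mathbf u')=(pq'-1)^2+(qp'-1)^2.$$
The zeros of $U$ are $\mathbf w_+=(\alpha,\beta)$ and $\mathbf w_-=(\beta,\alpha)$, where $\alpha^2,\beta^2=(7\pm\sqrt{13})/14$. Numerically, $\alpha\approx0.870$ and $\beta\approx0.492$. Since $\alpha^2+\beta^2=1$ and $\alpha\beta=3/7$,
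$$J(\mathbf w_\chi,\mathbf w_{\chi'})=\frac{32-\mathbb I\{\chi\ne\chi'\}}{49}.$$

Let $\varepsilon_1=\varepsilon/147$. Choose closed discs $\mathcal B_\pm\subset(1/3,1)^2$, centered at $\mathbf w_\pm$ and avoiding the diagonal. Make them small enough that, on each product of two discs, $J$ is within $\varepsilon_1$ of its value at the centers. By compactness there is an integer $D\ge1$ with $DU\ge3$ outside the interiors of the discs. Set
$$\Phi(\mathbf u,\mathbf u')=J(\mathbf u,\mathbf u')+DU(\mathbf u)+DU(\mathbf u').$$
Apart from the constant $-10D/7$, this is a sum of $6D+2$ terms of the form $(\lambda u_au_b-1)^2$ with $\lambda\in\{1,3\}$.

**2. The instance.** Give each vertex $v$ of $\Gamma$ two *core* workers of skill $\sigma$. Let $\mathbf u_v=(p_v,q_v)$ be their values of $|x|/\sigma$. Define $\chi(x)_v=+$ if $p_v\ge q_v$, and $\chi(x)_v=-$ otherwise.

For each edge $vv'$, add one gadget for each term of $\Phi(\mathbf u_v,\mathbf u_{v'})$. Take $K_1$ from Lemma 3 with $\varepsilon_2=\varepsilon_1/(6D+2)$. For a large enough $K_0\ge K_1$, this uses at most $K_0mn^2$ workers. Make every remaining worker a leaf of skill $\sigma$, sharing $n$ two-person tasks with a fixed core worker. Set $g\equiv1$.

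The interaction graph is connected, and each gadget $(a,a,1)$ contains a triangle. The instance is therefore $n$-uniform. We work on the event of Lemma 3.

For an edge $vv'$, let $\Psi_{vv'}$ be the sum of its functions $\psi_\pi$, minus $10D/7$. Then
$$\Psi_{vv'}\ge\Phi-\varepsilon_1\ \text{ everywhere},\qquad \Psi_{vv'}\le\Phi+\varepsilon_1\ \text{ on products of discs}. \tag{8}$$
Let $\Psi=\sum_{vv'}\Psi_{vv'}$. There is a number $L_0$, independent of $x$, such that
$$L(x)\ge L(|x|)\ge L_0+n\sigma^4\Psi(\mathbf u). \tag{9}$$
If all $\mathbf u_v$ lie in the discs, some $x\in[0,1]^W$ with these core values attains equality. Indeed, the gadgets can be optimized separately, and each leaf fits its edge exactly with a value at most $6\sigma$.

**3. Part (a).** If $\mathbf u_v$ or $\mathbf u_{v'}$ lies outside the discs, then $\Phi\ge3$. Otherwise $\Phi$ is at least its value at the centers minus $\varepsilon_1$. In both cases (8) gives
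$$\Psi_{vv'}\ge\frac{32-\mathbb I\{\chi(x)_v\ne\chi(x)_{v'}\}}{49}-2\varepsilon_1.$$
Placing the $\mathbf u_v$ at the centers given by a maximum cut shows that
$$\frac{L^*-L_0}{n\sigma^4}\le\frac{32m-\operatorname{maxcut}(\Gamma)}{49}+\varepsilon_1m. \tag{10}$$
Sum the former inequality over the edges, use (9), and subtract (10). Part (a) follows because $147\varepsilon_1=\varepsilon$ and $49\cdot16^4<2^{22}$.

**4. Part (b).** Fix $\chi$, and minimize $\Psi$ over $\prod_v\mathcal B_{\chi_v}$. Suppose some $\mathbf u_v$ lies on the boundary of its disc. Moving it to the center lowers $\Phi$ on each incident edge by at least $3-2\varepsilon_1$. By (8), it lowers each corresponding $\Psi_{vv'}$ by at least $3-4\varepsilon_1>0$, a contradiction.

The minimizer is thus interior. Extend it to an $x\in[0,1]^W$ attaining equality in (9). By (9), $x$ is a local minimizer of $L$ on $[-1,1]^W$. It is positive by Lemma 1, and $\chi(x)=\chi$.

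**5. Part (c).** At a global minimizer, (9) and (10) give $\Psi<m$. If no $\mathbf u_v$ lay in a disc, (8) would give $\Psi>2m$. So some $\mathbf u_v$ lies in a disc. The radius is less than $1-\alpha$, so one coordinate of $\mathbf u_v$ is at most $\beta+1-\alpha<2/3$. The corresponding worker has error at least $\sigma/3=1/48$. ∎

### Completing the proof

Apply Lemma 4 with $\varepsilon=1/4$ to a path with $m=\lfloor W/(K_0n^2)\rfloor$ edges. At least $2^m$ of its $2^{m+1}$ sign vectors cut at most $m/2$ edges. By (b), these give distinct positive local minimizers. By (a), none is global, since the maximum cut is $m$. This proves (i), and (ii) is part (c).

For the last assertion, let $s\in[1/16,1]^W$ be arbitrary. Estimate $\tau^*$ on each link by
$$\log\Big(\frac1k\sum_h\tilde C_{hj}\Big)-\log\Big(\frac1k\sum_h\tilde C_{hi}\Big).$$
This is a smooth function of two averages whose means are bounded away from zero, and at those means it equals $\tau^*$ exactly. The argument for (6) applies to these averages in place of $M$. It gives the ratio of every hub's skill to that of the first hub in its chain, with error $O(\zeta)$.

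Every core worker $a$ has a gadget $(a,a,1)$. Its link estimates $s_{a'}/s_a$ and its edge $a'a$ estimates $s_as_{a'}$. Together they give $s_a$ with error $O(\zeta)$, and hence the skills of all hubs. Finally, estimate a helper or leaf $h$ by $\tilde C_{hi}/\hat s_i$ for a neighbor $i$. ∎

## Appendix B: Proof of Theorem 2

We use the following standard consequence of the quasi-linear PCP theorem [6] and the linear-size gadget reductions to Max-Cut [15].

*There are a constant $\varepsilon_0\in(0,1/2]$ and a polynomial-time map from 3-CNF formulas with $\nu$ clauses to pairs $(\Gamma,\kappa)$, where $\Gamma$ is a loopless multigraph with $m\le\nu\operatorname{polylog}\nu$ edges. If the formula is satisfiable, then $\operatorname{maxcut}(\Gamma)\ge\kappa$. Otherwise $\operatorname{maxcut}(\Gamma)<\kappa-\varepsilon_0m$.*

We may assume $\Gamma$ is connected, since identifying one vertex from each component preserves the maximum cut.

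Take $K_0$ from Lemma 4 with $\varepsilon=\varepsilon_0/2$, and set $c=\varepsilon_0/(2^{24}K_0)$. Let $W$ be the least positive integer with $W\ge K_0m\lceil W^\gamma\rceil^2$, and put $n=\lceil W^\gamma\rceil$. By minimality, $W\le2K_0mn^2$, and so $W=\Theta(m^{1/(1-2\gamma)})$. The condition $n\ge K_0\log W$ holds unless $m$ is bounded, in which case we solve Max-Cut directly.

Build the instance of Lemma 4 and sample its labels. This can be done exactly in polynomial time, because all probabilities are dyadic. Run the assumed algorithm, and accept if its output satisfies $\operatorname{cut}(\chi(x))\ge\kappa-\varepsilon_0m$.

An unsatisfiable formula is never accepted. With probability at least $2/3-1/W$, the algorithm succeeds and Lemma 4(a) holds. In that case
$$\operatorname{maxcut}(\Gamma)-\operatorname{cut}(\chi(x))\le\frac{\varepsilon_0m}{2}+\frac{2^{22}cW}{n^2}\le\varepsilon_0m,$$
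so a satisfiable formula is accepted.

In case (i), this places 3-SAT in RP. In case (ii), the total time is $\exp(O(m^{\gamma'/(1-2\gamma)}))\operatorname{poly}(\nu)=2^{o(\nu)}$. ∎

## Appendix C: Proof of Theorem 3

### Proof of Lemma 5

The implied constants in this proof do not depend on $K$, which we take large at the end.

**1. Coordinates and two inequalities.** Put $x_i=s_i\mathrm e^{z_i}$, $w_e=N_eC_e^2\ge n\sigma^4$ and $\xi_e=\tilde C_e/C_e-1$. Let $B$ be the unsigned incidence matrix, so that $(Bz)_{ij}=z_i+z_j$. Write $\langle y,y'\rangle_w=\sum_ew_ey_ey'_e$, with norm $\|\cdot\|_w$, and let $D_w=\operatorname{diag}(w)$. The function $F(z)=L(x)/2$ satisfies
$$\nabla F(z)=B^\top D_w\varphi(Bz),\qquad \varphi_e(y)=\mathrm e^{y}(\mathrm e^y-1-\xi_e).$$

Let $\phi$ be odd, nondecreasing and $1$-Lipschitz. Then $\phi(z_i)+\phi(z_j)=\phi(z_i)-\phi(-z_j)$ lies between $0$ and $z_i+z_j$. Hence
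$$(Bz)_e\,(B\phi(z))_e\ge(B\phi(z))_e^2. \tag{11}$$

Let $k_t=|A_t|$, and call task $t$ *large* if $k_t\ge3$. For a large task put $q_t(v)=k_t\sum_{i\in A_t}v_i^2$. Then
$$\sum_{\{i,j\}\subset A_t}(v_i+v_j)^2=(k_t-2)\sum_{i\in A_t}v_i^2+\Big(\sum_{i\in A_t}v_i\Big)^2\ge\frac{q_t(v)}3.$$
Each edge $e$ lies in exactly $N_e$ teams, and $N_e\ge n$. Therefore
$$\sum_{t\text{ large}}q_t(v)\lesssim\|Bv\|_w^2,\qquad \max_{t\text{ large}}q_t(v)\lesssim\frac{\|Bv\|_w^2}{n}. \tag{12}$$

**2. A reference point.** Let $\mu=72\sigma^{-6}\log W$ and $\rho=\lfloor n/\mu\rfloor$. Root a spanning tree of $G$, and classify the vertices by depth modulo $\rho+1$. Let $S$ consist of the root and a smallest class. Every vertex is within distance $\rho$ of $S$, and $|S|\le1+W\mu/n$. Define
$$H=B^\top D_wB+\mu I_S,$$
where $I_S$ is the diagonal indicator matrix of $S$.

Along a path from $i$ to some $j\in S$, the value $z_i$ is a signed sum of $z_j$ and at most $\rho$ entries of $Bz$. Cauchy–Schwarz gives $z_i^2\le(\frac1\mu+\frac\rho{n\sigma^4})\,z^\top Hz$. Thus $H$ is positive definite. Let $b_e^\top$ be row $e$ of $B$, and let $R_e=b_e^\top H^{-1}b_e$. From $p^\top H^{-1}p=\max_{z\ne0}(p^\top z)^2/(z^\top Hz)$ and $B^\top D_wB\preceq H$, we get
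$$(H^{-1})_{ii}\le\frac2{\sigma^4\mu},\qquad R_e\le\frac1{w_e},\qquad\sum_ew_eR_e=\operatorname{tr}(H^{-1}B^\top D_wB)\le W. \tag{13}$$

For $e=ij$, we have $w_e\xi_e=C_e\sum_{t:\,e\subset A_t}(Z_{i,t}Z_{j,t}-C_e)$. Split $\xi=\xi'+\xi''$ into the contributions of two-person tasks and of large tasks. Define
$$z'=H^{-1}B^\top D_w\xi',\qquad z''=H^{-1}B^\top D_w\xi'',\qquad z^0=z'+z''.$$

**3. Concentration.** Suppose independent centered variables lie in intervals of lengths $2l_t$. By Hoeffding's inequality, their sum has square at most $9\log W\sum_tl_t^2$, except with probability $2W^{-9/2}$. We use this at most $2W^2$ times. As $W\ge3$, the total failure probability is at most $1/W$.

First, $w_e\xi_e^2\le9\log W$ for every edge.

Second, $p^\top z'=\langle BH^{-1}p,\xi'\rangle_w$ is such a sum, with $\sum_tl_t^2\le\|BH^{-1}p\|_w^2\le p^\top H^{-1}p$. Take for $p$ the coordinate vectors and the vectors $b_e$. By (13),
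$$\|z'\|_\infty\le\sigma/2,\qquad \|Bz'\|_\infty\lesssim\sqrt{(\log W)/n},\qquad\|Bz'\|_w^2\le9W\log W. \tag{14}$$

Third, we show that $\|z''\|_\infty\lesssim\sqrt{(\log^3W)/n}$. Fix a worker $a$, and let $u$ be column $a$ of $H^{-1}$. Then $z''_a=\langle Bu,\xi''\rangle_w$ is a sum of independent centered terms, one for each large task. Term $t$ has absolute value at most $2c_t$, where $c_t=k_t\sum_{i\in A_t}|u_i|$. Write
$$c_t=\int_0^\infty c_t(\lambda)\frac{d\lambda}\lambda,\qquad c_t(\lambda)=\lambda k_t\,\big|\{i\in A_t:|u_i|>\lambda\}\big|.$$

Let $v$ be $u$ clipped to $[-\lambda,\lambda]$. By (11), $\|Bv\|_w^2\le v^\top Hu=v_a\le\lambda$. Since $c_t(\lambda)\le q_t(v)/\lambda$, (12) gives $\sum_tc_t(\lambda)\lesssim1$ and $\max_tc_t(\lambda)\lesssim1/n$. Trivially $c_t(\lambda)\le\lambda W^2$. A nonzero $c_t(\lambda)$ is at least $\lambda$, so all of them vanish once $\lambda$ exceeds a constant times $1/n$. Minkowski's inequality now gives
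$$\Big(\sum_tc_t^2\Big)^{1/2}\lesssim\int_0^{O(1/n)}\min\{1/n,\lambda W^2\}^{1/2}\frac{d\lambda}\lambda\lesssim\frac{\log W}{\sqrt n}.$$
Hoeffding's inequality yields the claimed bound on $z''$.

The rest of the proof is deterministic. For some $\delta=O(\sqrt{(\log^3W)/n})$, we have
$$\|\xi\|_\infty,\ \|z''\|_\infty,\ \|Bz^0\|_\infty\le\delta.$$
Since $n\ge K\log^5W$, we can make $\delta\log W$ smaller than any given constant by increasing $K$. In particular, we may assume $\delta\le\sigma^4/16$. Then $\|z^0\|_\infty\le\sigma$ and $\tilde C_{\min}\ge\sigma^2/2$.

We also need a crude bound. Since $\|Bz^0\|_w^2\le(z^0)^\top Hz^0=\langle Bz^0,\xi\rangle_w$,
$$\|Bz^0\|_w^2\le\|\xi\|_w^2\lesssim W^3. \tag{15}$$

**4. An energy inequality.** Put $y^0=Bz^0$ and
$$r_e=\varphi_e(y_e^0)-(y_e^0-\xi_e)=\big(\mathrm e^{2y_e^0}-\mathrm e^{y_e^0}-y_e^0\big)-\xi_e\big(\mathrm e^{y_e^0}-1\big).$$
Then $|r_e|\lesssim\delta|y_e^0|$, and the definition of $z^0$ gives
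$$\nabla F(z^0)=-\mu I_Sz^0+B^\top D_wr.$$

Let $z$ correspond to any positive stationary point $x$. Put $y=Bz$ and $d=z-z^0$. Lemma 1 gives $x_i\ge\sigma^2/2$, so $\|d\|_\infty\lesssim1$ and $\mathrm e^{y_e}\ge\sigma^4/4$. In the identity
$$\varphi_e(y_e)-\varphi_e(y_e^0)=\big(\mathrm e^{y_e}-\mathrm e^{y_e^0}\big)\big(\mathrm e^{y_e}+\mathrm e^{y_e^0}-1-\xi_e\big),$$
the second factor is at least $\sigma^4/4-2\delta\ge\sigma^4/8$. By the mean value theorem, the difference equals $\kappa_e(Bd)_e$ with $\kappa_e\ge\sigma^8/32$.

For $\theta\ge0$, define
$$v^\theta=\operatorname{sgn}(d)(|d|-\theta)_+,\qquad \mathcal E(\theta)=\|Bv^\theta\|_w^2.$$
Let $E_\theta$ be the set of edges having an endpoint with $|d_i|>\theta$. The vector $Bv^\theta$ is supported on $E_\theta$.

If $x_i=1$, then $z_i\ge-\log(1-\sigma)\ge\sigma\ge z_i^0$, and so $v_i^\theta\ge0$. Stationarity therefore gives $\nabla F(z)^\top v^\theta\le0$. Using (11),
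$$\mathcal E(\theta)\lesssim\big(\nabla F(z)-\nabla F(z^0)\big)^\top v^\theta\le\mu\sum_{i\in S}z_i^0v_i^\theta-\langle r,Bv^\theta\rangle_w.$$
Apply Cauchy–Schwarz to the last term and absorb the factor $\mathcal E(\theta)^{1/2}$. This gives
$$\mathcal E(\theta)\lesssim\mu|S|+\delta^2\sum_{e\in E_\theta}w_e(y_e^0)^2.$$
By (15), $\mathcal E(0)\lesssim W^3$. By (14) and the bound on $|S|$,
$$\mathcal E(\theta)\lesssim X+\delta^2\sum_{e\in E_\theta}w_e(Bz'')_e^2,\qquad\text{where } X=\log W+\frac{W\log^4W}{n}. \tag{16}$$

**5. Removing the large tasks.** We claim that, for $0<h\le\theta$,
$$\sum_{e\in E_\theta}w_e(Bz'')_e^2\lesssim h^{-2}\mathcal E(\theta-h). \tag{17}$$
Let $\omega=|v^{\theta-h}|/h$. From $\big||a|-|b|\big|\le|a+b|$ and (12),
$$\sum_{ij\in E}w_{ij}(\omega_i-\omega_j)^2+\sum_{t\text{ large}}q_t(\omega)\lesssim h^{-2}\mathcal E(\theta-h). \tag{18}$$

Coordinate $i$ of $Hz''=B^\top D_w\xi''$ has absolute value at most $2\sum k_t$, the sum being over the large tasks containing $i$. Since $\|z''\|_\infty\le1$,
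$$\langle Bz'',B(\omega^2z'')\rangle_w\le(\omega^2z'')^\top Hz''\le2\sum_{t\text{ large}}q_t(\omega).$$
On each edge we have the identity
$$(z''_i+z''_j)(\omega_i^2z''_i+\omega_j^2z''_j)=(\omega_iz''_i+\omega_jz''_j)^2+z''_iz''_j(\omega_i-\omega_j)^2.$$
With (18), these give $\|B(\omega z'')\|_w^2\lesssim h^{-2}\mathcal E(\theta-h)$.

An edge $ij\in E_\theta$ has an endpoint, say $i$, with $\omega_i\ge1$. Hence
$$|z''_i+z''_j|\le\omega_i|z''_i+z''_j|\le|\omega_iz''_i+\omega_jz''_j|+|\omega_i-\omega_j|.$$
Squaring and summing with weights $w_{ij}$ proves (17).

Now let $j_0=\lceil3\log_2W\rceil$ and $h=1/(10j_0)$. For large $K$, the ratio $\delta/h$ is small enough that (16) and (17) give
$$\mathcal E(\theta)\le O(X)+\tfrac12\mathcal E(\theta-h).$$
Iterating $j_0$ times yields $\mathcal E(1/10)\lesssim X+2^{-j_0}W^3\lesssim X$.

**6. Counting bad edges.** A bad edge has $y_e<\log(2/3)+\delta$. Hence $(Bd)_e<\log(2/3)+2\delta<-0.3$, and so $|(Bv^{1/10})_e|\ge0.1$. It contributes at least $n\sigma^4/100$ to $\mathcal E(1/10)$. The number of bad edges is therefore at most
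$$O\Big(\frac{W\log^4W}{n^2}\Big)+O\Big(\frac{\log W}n\Big).$$
For large $K$, the second term is at most $1/2$. Since the count is an integer, it is at most twice the first term. Increasing $K$ makes it at most $\bar m$. ∎

### Completing the proof

We work on the event of Lemma 5.

**Part (i).** By Lemmas 1 and 5, there is a global minimizer $x^*\in[\tilde C_{\min},1]^W$ with at most $\bar m$ bad edges. Consider the iteration of Algorithm 1 in which $R$ is this set of edges and each $a_e$ is a grid point nearest to $\log(x_i^*x_j^*)$. At $x^*$, the objective (5) is at most $L^*+\varepsilon/2$. Since (5) is at least $L$ everywhere, the point found has loss at most $L^*+\varepsilon$.

There are $(WT/\varepsilon)^{O(\bar m)}$ iterations. Each minimizes an explicit convex function with Lipschitz constant $\operatorname{poly}(W,T)$ over a box with bounded sides. The ellipsoid method does this in time $\operatorname{poly}(W,T,\log(1/\varepsilon))$.

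**Part (ii).** Here $\bar m=0$, so every positive stationary point lies in the convex set
$$\{z:\ (Bz)_e\ge\log(\tfrac23(1+\xi_e))\text{ for all }e\}.$$
The map $B$ is injective because $G$ is connected and has an odd cycle. By the derivative bounds of Section 3.2, $F$ is strictly convex on this set. Any two stationary points $z,\tilde z$ satisfy
$$(\nabla F(z)-\nabla F(\tilde z))^\top(z-\tilde z)\le0,$$
so they coincide. By Lemma 1, such a point exists and is a global minimizer.

Finally, suppose $\eta\sum_jN_{ij}\le1$ for all $i$. Before projection, the PGD update of $x_i$ is a convex combination of $x_i$ and $m_i(x)$. By (1), the iterates from a positive starting point stay in a compact subset of $(0,1]^W$. For small enough $\eta$, the descent lemma shows that differences of successive iterates tend to zero. Every limit point is then a positive fixed point of the update, and hence is the unique positive stationary point. ∎
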